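# Semi-smooth Newton Methods for Constrained Optimal Control without a Smoothing Step: Convergence, Exact Rate, and Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying Newton's method to a complementarity reformulation of the KKT conditions gives an optimal control solver that needs one Riccati sweep per iteration. The underlying operator is generally not semismooth in $L^\infty$, and the standard theory compensates by adding a smoothing step. This paper analyzes the iteration without that step, for nonlinear dynamics and mixed constraints. If at most two constraints switch at any instant, the method converges locally and R-superlinearly for every regular complementarity function. At simple junctions, the Fischer–Burmeister function needs $(\frac12+o(1))(\log_2\ln\frac1\epsilon)^2$ iterations in the worst case. The threshold of two is sharp: on a regulator with three nonnegative inputs, the method fails from initial guesses arbitrarily close to the solution. A periodic choice of the regularization parameter restores R-superlinear convergence for any number of constraints.

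## 1. Introduction

Indirect methods solve an optimal control problem (OCP) by applying a rootfinding algorithm to its necessary conditions in function space. Time discretization is then left to an ODE solver. For unconstrained problems, this leads to Newton methods built on differential Riccati equations (Hauser, 2002). Inequality constraints can be handled by interior points (Weiser, 2005), or by encoding complementarity with a nonlinear complementarity problem (NCP) function (Gerdts, 2008).

Jones, Liao-McPherson and Nicotra (2026) showed that each step of the NCP approach is a Riccati sweep with reweighted costs. They also state that the iteration converges locally and superlinearly in $L^\infty$. In finite dimensions, the corresponding method converges quadratically (Qi and Sun, 1993; Liao-McPherson et al., 2019). The function space statement, however, rests on Gerdts (2008), which was later corrected (Gerdts and Hüpping, 2011). The difficulty is the *norm gap*: an NCP function acting pointwise is semismooth from $L^\infty$ to $L^q$ for $q<\infty$, but in general not from $L^\infty$ to itself (Ulbrich, 2002).

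Two remedies are standard. The first inserts a smoothing step between Newton steps (Kelley and Sachs, 1994; Ulbrich, 2002, 2011). For mixed constraints, this amounts to solving a constrained optimization problem at every instant. The second uses the min function with a scaling matched to the cost, so that the nonsmooth term acts only on smoothed variables (Hintermüller et al., 2002). This requires the constraints to decouple at each instant. Neither remedy tells us whether the unmodified iteration converges.

This paper answers that question. To our knowledge, the following results are new.

1. The unmodified iteration converges locally and R-superlinearly if at most two constraints switch at any instant (Theorem 1).
2. With the Fischer–Burmeister function, the convergence need not have any order greater than one. We find the exact asymptotic iteration count (Theorem 2).
3. With three simultaneous switches, even local convergence can fail (Theorem 3). The convergence statement of Jones et al. (2026) therefore does not hold in the generality claimed.
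4. Changing only the regularization parameter of their algorithm, periodically, gives R-superlinear convergence for any number of switches (Theorem 4).

The main idea is that, near a solution, the iteration splits into finite-dimensional Newton iterations, one for each instant, coupled by higher-order terms. Close to a junction, the data of these problems are smaller than the current error. By homogeneity, *local* convergence in function space thus depends on *global* convergence in finite dimensions. For the min function, the finite-dimensional threshold between two and three variables is due to Ben Gharbia and Gilbert (2012). Our counterexample uses a cycling matrix of Curtis et al. (2015).

*Notation:* $|\cdot|$ is the maximum norm on vectors, and $\|\cdot\|_q$ is the $L^q$ norm. A bar marks the solution, and $\Delta$ marks a difference from it. The Clarke gradient of $\phi$ is $\partial\phi$. The letter $C$ and the symbol $O(\cdot)$ involve constants that are independent of time and of the iteration index. Pointwise statements hold almost everywhere.

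## 2. Problem Setting

We consider
$$
\min_{x,u}\ J(x(T))+\int_0^T\ell(t,x,u)\,dt\quad\text{s.t.}\quad \dot x=f(t,x,u),\quad x(0)=x^0,\quad c(t,x,u)\le0, \tag{1}
$$
where $c$ has $p$ components. Let $H=\ell+\lambda^\top f+\mu^\top c$ and $\Gamma=\{(a,b):a,b\ge0,\ ab=0\}$. The KKT conditions are
$$
\dot x=f,\quad -\dot\lambda=\nabla_xH,\quad \nabla_uH=0,\quad x(0)=x^0,\quad\lambda(T)=\nabla J(x(T)), \tag{2a}
$$
$$
w_i:=(a_i,b_i):=(\mu_i,-c_i(t,x,u))\in\Gamma,\qquad i=1,\dots,p. \tag{2b}
$$
The unknown $z=(x,u,\lambda,\mu)$ lies in $Z=W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty$.

**Assumption 1.**

(i) The functions $J,\ell,f,c$ and their first two derivatives in $(x,u)$ are continuous. The second derivatives are locally Lipschitz in $(x,u)$, uniformly in $t$.

(ii) The point $\bar z$ solves (2), and $\bar u,\bar\mu$ are continuous.

(iii) At every $t$, the gradients $\nabla_uc_i$ of the active constraints are linearly independent.

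(iv) Let $A=f_x$, $B=f_u$ and $R=H_{uu}$ along $\bar z$. For some $\alpha>0$, we have $R(t)\succeq\alpha I$ and
$$
x(T)^\top J_{xx}x(T)+\int_0^T\big(x^\top H_{xx}x+2x^\top H_{xu}u+u^\top Ru\big)dt\ge\alpha\|u\|_2^2
$$
whenever $\dot x=Ax+Bu$ and $x(0)=0$.

For the linear systems, strongly convex costs and convex constraints of Jones et al. (2026), condition (iv) is automatic. The continuity in (ii) is then the usual consequence of linear independence (Hager, 1979). Condition (iii) excludes active pure state constraints.

Set $d_i(t)=\bar a_i(t)+\bar b_i(t)$. Constraint $i$ is *biactive* at $t$ if $d_i(t)=0$. By continuity, this happens at each of its junction times. We allow it to happen on whole intervals.

The next assumption, of the type used by Ulbrich (2002), is needed only for iteration counts.

**Assumption 2.** For some $\theta\in(0,1]$ and all $i$ and $r>0$, the set $\{t:0<d_i(t)\le r\}$ has measure at most $Cr^\theta$.

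It holds with $\theta=1$ if each $d_i$ has finitely many zeros and grows at least linearly away from them.

## 3. Solver Design

We call $\phi:\mathbb R^2\to\mathbb R$ a *regular NCP function* if:

- it vanishes exactly on $\Gamma$;
- it is Lipschitz, semismooth and positively homogeneous of degree one;
- every $(\eta,\gamma)\in\partial\phi(w)$ is nonnegative and nonzero.

Semismoothness gives $\phi(w)-\phi(\bar w)-(\eta,\gamma)\cdot(w-\bar w)=o(|w-\bar w|)$. Strong semismoothness replaces the right side by $O(|w-\bar w|^2)$.

The function $\min(a,b)$, the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$ (Fischer, 1992), and the family of Kanzow and Kleinmichel (1998), with this sign convention, are regular and strongly semismooth.

Given $z_k$, choose measurable $(\eta_i,\gamma_i)\in\partial\phi(w_{k,i})$. The step $\tilde z$ solves the linearization of (2a) at $z_k$ together with
$$
(\eta_i+\delta_k)\tilde\mu_i-\gamma_i\big(\nabla_xc_i^\top\tilde x+\nabla_uc_i^\top\tilde u\big)=-\phi(w_{k,i}). \tag{3}
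$$
Here $\delta_k\ge0$ is the regularization parameter of Jones et al. (2026).

### 3.1 The Newton step as a choice of weights

Define the *weight* of a subgradient by $\omega=\gamma/(\eta+\gamma)\in[0,1]$. Its *defect* relative to $\bar w\in\Gamma$ is
$$
\pi=(1-\omega)\bar a+\omega\bar b=d\,|\omega-\bar\omega|,
$$
where $d=\bar a+\bar b$, and $\bar\omega=1$ if $\bar a>0$ and $\bar\omega=0$ otherwise.

**Lemma 1.** Let $\phi$ be regular. There are constants $0<\tau_-<\tau_+$ and a bounded nondecreasing function $\sigma$ on $[0,\infty]$, with $\sigma(0+)=0$, such that the following hold for all $(\eta,\gamma)\in\partial\phi(w)$. Put $\kappa=\tau_-/\tau_+$.

(i) $\phi(w)=\eta a+\gamma b=\tau\min(a,b)$, where $\tau$ and $\eta+\gamma$ lie in $[\tau_-,\tau_+]$.

(ii) $\pi\le\min\{d,\ |w-\bar w|\,\sigma(|w-\bar w|/d)\}$.

(iii) If $w=v(1-\xi,-\xi)$ with $v>0$, then $1-\omega\le|\xi|\sigma(|\xi|)$. If also $\xi\ge0$, then $1-\omega\le(1-\kappa)\xi$. For $w=v(-\xi,1-\xi)$, the same bounds hold for $\omega$.

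If $\phi$ is strongly semismooth, then $\sigma(r)\le Cr$. If $\phi$ is piecewise linear, then $\sigma$ vanishes near zero.

*Proof.* Euler's identity holds where $\phi$ is differentiable, and it passes to limits and convex combinations. By homogeneity, all subgradients lie in the compact set $\partial\phi(0)$, which bounds $\eta+\gamma$ above and below. The mean value theorem (Clarke, 1983), applied between $w$ and $w-\min(a,b)(1,1)\in\Gamma$, completes (i).

By (i), $(\eta+\gamma)\pi=\phi(w)-(\eta,\gamma)\cdot(w-\bar w)$. Let $\sigma(r)$ be the supremum of $\pi/|w-\bar w|$ over $\bar w\in\{(1,0),(0,1)\}$ and $0<|w-\bar w|\le r$. This function has the stated properties, and (ii) follows by scaling.

In (iii) we may take $v=1$. The first bound is (ii). For the second, (i) gives $(1-\omega)-\xi=\phi(w)/(\eta+\gamma)\le-\kappa\xi$. Exchanging $a$ and $b$ gives the remaining case. ∎

Suppose that $\delta_k=0$ and $c$ is affine. By (i), equation (3) becomes $(1-\omega)a^++\omega b^+=0$, so that
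$$
w^+=v\,(\omega,\omega-1),\qquad v=a^+-b^+. \tag{4}
$$
Subgradients are constant along rays. The available next weights therefore depend only on $\omega$ and the sign of $v$. By (iii),
$$
v>0\ \Rightarrow\ 1-\omega^+\le(1-\kappa)(1-\omega),\qquad v<0\ \Rightarrow\ \omega^+\le(1-\kappa)\omega. \tag{5}
$$
The ratio $\omega/(1-\omega)$ is the penalty weight in the Riccati equation. A weight $\omega=1$ imposes the linearized constraint as an equality.

### 3.2 Implementation

**Algorithm 1.** Given $z_0$, repeat for $k=0,1,\dots$:

1. Choose subgradients at $w_k$.
2. Solve the linear boundary value problem for $\tilde z$.
3. Set $z_{k+1}=z_k+\tilde z$.

The *plain* method uses $\delta_k=0$. The *periodic* method, with an integer parameter $N$, uses $\delta_k=0$ when $N^2+1$ divides $k$, and $\delta_k=N$ otherwise. Neither method has a line search or a smoothing step.

## 4. Analysis

Let $e_k=\max\{\|z_k-\bar z\|_Z,\|w_k-\bar w\|_\infty\}$, which is locally equivalent to $\|z_k-\bar z\|_Z$. Let $k(\epsilon)$ be the first index from which $e_k\le\epsilon$ always holds, and put
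$$
\Lambda=\log_2\ln(1/\epsilon).
$$

**Theorem 1.** Let Assumption 1 hold and let $\phi$ be regular. Suppose that at most $\nu$ constraints are biactive at each $t\in[0,T]$, where $\nu\in\{1,2\}$. If $e_0$ is small enough, then for every choice of subgradients:

i) the plain method is well defined, and $e_k^{1/k}\to0$;

ii) if Assumption 2 holds and $\phi$ is strongly semismooth, then
$$
k(\epsilon)\le\Big(\frac{\nu}{2\log_2(1+\theta)}+o(1)\Big)\Lambda^2;
$$

iii) if Assumption 2 holds and $\phi$ is piecewise linear, then $k(\epsilon)=O(\Lambda)$.

*Proof.* See Section 7.3. ∎

Convergence of any order greater than one would give $k(\epsilon)=O(\Lambda)$. The next result shows that the square in ii) cannot be removed, and that the constant is exact for $\nu=\theta=1$.

**Theorem 2.** Problem (6) below satisfies the hypotheses of Theorem 1 with $\nu=\theta=1$. Apply the plain method with the Fischer–Burmeister function. For every initial guess close enough to $\bar z$, either $z_1=\bar z$ or
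$$
k(\epsilon)=\big(\tfrac12+o(1)\big)\Lambda^2.
$$

*Proof.* See Section 5.1. ∎

Call a regular $\phi$ *strict* if it is $C^1$ away from the origin and both partial derivatives are positive outside $\Gamma$. The Fischer–Burmeister and Kanzow–Kleinmichel functions are strict.

**Theorem 3.** Let $\phi$ be regular and either strict or piecewise linear. At kinks away from the origin, fix one subgradient on each ray. For a suitable scaling of its constraints, problem (8) below satisfies Assumptions 1 and 2, and the plain method fails to converge to $\bar z$, even in $L^1$:

i) from initial guesses arbitrarily close to $\bar z$ in $Z$;

ii) from the unconstrained optimum.

*Proof.* See Section 5.2. ∎

The initial guess in ii) is the one used by Jones et al. (2026).

**Theorem 4.** Let Assumption 1 hold and let $\phi$ be regular. There is $N_0$ such that, for each $N\ge N_0$ and all sufficiently small $e_0$, the periodic method is well defined and $e_k^{1/k}\to0$. Under Assumption 2, $k(\epsilon)=O(\Lambda^2)$ for strongly semismooth $\phi$, and $k(\epsilon)=O(\Lambda)$ for piecewise linear $\phi$.

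*Proof.* See Section 7.4. ∎

**Remark 1.** A constant $\delta>0$ does not give superlinear convergence. For the cost $\int\frac12(u+1)^2dt$, the constraint $u\ge0$ and the min function, each step near the solution, after the first, multiplies $\mu-\bar\mu$ by $\delta/(1+\delta)$.

## 5. Examples

### 5.1 A single junction

On the shifted horizon $[-1,1]$, consider
$$
\min\ \tfrac12x(1)^2+\int_{-1}^1\big(\tfrac12u^2+tu\big)dt\quad\text{s.t.}\quad\dot x=u,\quad x(-1)=-\tfrac12,\quad -u\le0. \tag{6}
$$
The solution is $\bar u=\max(-t,0)$, $\bar\mu=\max(t,0)$ and $\bar\lambda=0$. Hence $d(t)=|t|$, and Theorem 1 gives the upper bound in Theorem 2.

*Proof of the lower bound.* Equations (2a) are affine here, so they hold exactly after one step. Thus $\lambda_{k+1}$ is constant, $\lambda_{k+1}=\int(u_{k+1}-\bar u)$, and (4) holds with $v=t+\lambda_{k+1}$. It follows that $u_{k+1}-\bar u=-(1-\omega_k)\lambda_{k+1}-\pi_k$. Therefore
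$$
E_{k+1}:=-\lambda_{k+1}=\frac{\int\pi_k}{1+\int(1-\omega_k)}\ge\frac13\int\pi_k\ge0.
$$
If $E_1=0$, then $\pi_0=0$ and $z_1=\bar z$. Assume that $E_1>0$, and put $\xi_k=1-\omega_k$.

When $v<0$, we have $a<b$, so $\eta>\gamma$ and $\xi^+\ge\frac12$. When $v>0$, evaluate the gradient at $(1-\xi,-\xi)$, whose Euclidean length $r$ is at most one. There,
$$
\eta=\frac{\xi^2}{r(r+1-\xi)}\ge\frac{\xi^2}2,\qquad\eta+\gamma\le3.
$$
In both cases $\xi^+\ge\xi^2/6$.

Let $k\ge1$ and $0<t<\min(E_k,1)$. Then $t+\lambda_k<0$, so $\xi_k(t)\ge\frac12$ and $\xi_{k+n}(t)\ge6\cdot12^{-2^n}$. Since $\pi=t\xi$ for $t>0$,
$$
E_{k+n+1}\ge12^{-2^n}\min(E_k,1)^2.
$$
In terms of $G_k=-\ln\min(E_k,1)$, this reads
$$
G_{k+n+1}\le2G_k+2^n\ln12\qquad(n\ge0). \tag{7}
$$

Fix $q>2$. If $G_k\le G$ and $G$ is large, (7) gives $G_l\le qG$ for the next $\log_2G-O(1)$ indices. Starting from a large $G\ge G_1$, we obtain $G_l\le q^jG$ for all $1\le l\le\frac12j^2\log_2q-O(j)$. Since $e_l\ge E_l$,
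$$
k(\epsilon)\ge\frac{\Lambda^2}{2\log_2q}-O(\Lambda).
$$
Letting $q\downarrow2$ proves Theorem 2. ∎

The proof shows where the time is lost. Whenever the estimated junction passes an instant, the weight at that instant must restart its quadratic convergence.

### 5.2 Three simultaneous junctions

Let
$$
M_0=\begin{bmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{bmatrix},\qquad B=\begin{bmatrix}3&-1&1\end{bmatrix},\qquad q_0=M_0B^\top=\begin{bmatrix}2\\1\\-3\end{bmatrix}.
$$
The leading minors of $M_0$ are $4$, $11$ and $2$, so $M_0\succ0$. Curtis et al. (2015) used the pair $(M_0,q_0)$ to show that a primal-dual active set method can cycle.

For $\zeta>0$, put $S=\operatorname{diag}(\zeta^{1/2},\zeta^{-1/2},\zeta^{-1/2})$ and consider
$$
\min\ \tfrac12\int_0^1\big(x^2+u^\top M_0^{-1}u\big)dt\quad\text{s.t.}\quad\dot x=Bu,\quad x(0)=\cosh1,\quad-Su\le0. \tag{8}
$$
The parameter $\zeta$ only changes the units of the constraints $u\ge0$. The problem is time-invariant, strongly convex and controllable, and its constraint gradients are independent. Its solution is
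$$
\bar\lambda=\sinh(1-t),\qquad\bar u=\bar\lambda\,(0,\tfrac32,\tfrac12),\qquad S\bar\mu=\bar\lambda\,(\tfrac12,0,0).
$$
Assumptions 1 and 2 hold. We have $\bar\omega=(1,0,0)$ for $t<1$, and all three constraints are biactive at $t=1$.

*Proof of Theorem 3.*

**Step 1: the weights evolve independently at each instant.** Let $M=SM_0S$ and $\Omega=\operatorname{diag}(\omega)$. After a step with weights $\omega(t)$, stationarity gives $Ma-b=\lambda Sq_0$. By (4),
$$
w_i=\lambda\,v_i(\omega)\,(\omega_i,\omega_i-1),\qquad v(\omega)=(I-\Omega+M\Omega)^{-1}Sq_0.
$$
The determinant of $I-\Omega+M\Omega$ is a convex combination of principal minors of $M$, so it is positive.

Stationarity also gives $\lambda Bu=a^\top b-u^\top M_0^{-1}u\le0$. Hence $\dot x=-\beta(t)\lambda$ for a bounded $\beta\ge0$, while $\dot\lambda=-x$ and $\lambda(1)=0$. Integrating backwards shows that $x$ and $\lambda$ have the sign of $x(1)$ on $[0,1)$. The step is therefore uniquely defined, and $\lambda>0$ on $[0,1)$. Consequently, the next weights at time $t$ are determined by $\omega(t)$ and the signs of $v(\omega(t))$, provided no component vanishes.

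**Step 2: the signs.** Call index $i$ *right* if $v_i(\omega)/v_i(\bar\omega)>0$, and *wrong* if this ratio is negative. Indices are taken modulo 3. Put
$$
\xi_i=|\omega_i-\bar\omega_i|,\qquad y_i=\frac{\xi_i}{\zeta(1-\xi_i)}\in[0,\infty].
$$
For weights in $(0,1)$, the equation for $v$ is
$$
\big(M_0+\operatorname{diag}(y_1,1/y_2,1/y_3)\big)S\Omega v=q_0.
$$
By Cramer's rule, $v_i(\omega)/v_i(\bar\omega)$ has the sign of $(1-\xi_{i-1})(1-\xi_{i+1})m_i$, where
$$
\begin{aligned}
m_1&=2+13y_2-y_3(1-6y_2),\\
m_2&=6+2y_3-y_1(1-8y_3),\\
m_3&=2+3y_1-2y_2(1-11y_1).
\end{aligned}
$$
This product is a polynomial in $\xi$, proportional to the Cramer numerator of $v_i$. It therefore gives the sign on the whole closed cube. Together with (5), we obtain three rules.

- (R1) If $y_{i-1}\ge20$ and $y_{i+1}\le\frac1{20}$, then $i$ is wrong.
- (R2) If $y_{i-1}<1$ or $y_{i+1}>\frac16$, then $i$ is right.
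- (R3) If $i$ is right, then $\xi_i$ and $y_i$ are multiplied by at most $1-\kappa$. If $i$ is wrong, then $\xi_i^+\ge\kappa$.

We claim that, for suitable $\zeta$, wrong indices occur infinitely often. The starting weights will satisfy $\xi_2=\xi_3=0$, with $\xi_1$ equal either to $1$ or to the result of one wrong step from $0$. In both cases $\xi_1\ge\kappa$.

**Step 3: piecewise linear $\phi$.** The weights take finitely many values. Choose $\zeta$ so small that $\xi_i>0$ implies $y_i\ge20$.

Suppose that $\xi_i>0$ and $\xi_{i-1}=0$. By (R1), $i+1$ is wrong. By (R2), the other two indices are right. This continues until $\xi_i=0$, which takes finitely many steps. At that moment $\xi_{i+1}>0$, and the argument repeats with $i+1$.

**Step 4: strict $\phi$.** Fix $n$ with $(1-\kappa)^n\le1/400$. For a right index, the map $\xi_i\mapsto\xi_i^+$ is continuous and positive on $(0,1]$, and it does not depend on $\zeta$. So there is $\xi_*\in(0,\kappa]$ such that at most $2n$ right steps from $[\kappa,1]$ leave $\xi_i\ge\xi_*$.

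The weights obtainable from $0$ and $1$ by finitely many right or wrong steps form a countable set that is independent of $\zeta$. For fixed weights, each product $(1-\xi_{i-1})(1-\xi_{i+1})m_i$ is a nonzero polynomial in $1/\zeta$. Choose $\zeta\le\xi_*/20$ outside the resulting countable set of roots. Every index is then right or wrong at every step.

Initially, index 2 is wrong by (R1). Suppose that $i$ is wrong at step $k$, and that no index is wrong at steps $k+1,\dots,k+2n$.

- At step $k$, (R2) gives $y_{i+1}\le\frac16$ and $y_{i-1}\ge1$. The second inequality makes $i+1$ right.
- At step $k+n$, we therefore have $y_{i+1}\le\frac1{20}$. Since $i$ is right, (R1) forces $y_{i-1}<20$.
- At step $k+2n$, we have $y_{i-1}\le\frac1{20}$ and $y_i\ge\xi_*/\zeta\ge20$. By (R1), $i+1$ is wrong.

This contradiction proves the claim.

**Step 5: the initial guesses.** For i), modify $\bar z$ by replacing $\bar\mu_1$ with $-\bar\mu_1$ on $[t_0,1]$. The distance to $\bar z$ is $O(1-t_0)$, and the weights on $[t_0,1)$ are as in Step 2. For ii), the unconstrained optimum is the result of a step with $\omega=0$, that is, with $\xi=(1,0,0)$ on all of $[0,1)$.

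In either case, the weights are constant on the interval concerned. Whenever $i$ is wrong, the next value of $a_i-b_i$ has the sign opposite to $\bar a_i-\bar b_i$. Hence $|w_i-\bar w_i|\ge d_i/2$ throughout that interval. This happens infinitely often. ∎

**Remark 2.** The scaling need not be extreme. For the Fischer–Burmeister function and $S=\operatorname{diag}(0.1,10,10)$, rounded arithmetic gives the following values of $y$:
$$
(46,0,0)\to(6.5,200,0)\to(0.2,1370,0)\to(0,46,0)\to\cdots
$$
The pattern has period nine. This illustration is not used in the proof.

## 6. Conclusions

The norm gap does not prevent superlinear convergence of the plain Newton–Riccati method when at most two constraints switch together. For the Fischer–Burmeister function, it raises the iteration count from order $\Lambda$ to order $\Lambda^2$. With three simultaneous switches it can destroy local convergence, and periodic regularization restores it. The convergence results are local and concern homogeneous NCP functions. Line searches and pure state constraints are not covered.

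## References

Ben Gharbia, I. and Gilbert, J.C. (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134.

Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Curtis, F.E., Han, Z., and Robinson, D.P. (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*, 60.

Fischer, A. (1992). A special Newton-type optimization method. *Optimization*, 24.

Gerdts, M. (2008). Global convergence of a nonsmooth Newton method for control-state constrained optimal control problems. *SIAM J. Optim.*, 19.

Gerdts, M. and Hüpping, B. (2011). Erratum to Gerdts (2008). *SIAM J. Optim.*, 21.

Hager, W.W. (1979). Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17.

Hauser, J. (2002). A projection operator approach to the optimization of trajectory functionals. *IFAC World Congress*.

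Hintermüller, M., Ito, K., and Kunisch, K. (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13.

Jones, S.J., Liao-McPherson, D., and Nicotra, M.M. (2026). A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991.

Kanzow, C. and Kleinmichel, H. (1998). A new class of semismooth Newton-type methods for nonlinear complementarity problems. *Comput. Optim. Appl.*, 11.

Kelley, C.T. and Sachs, E.W. (1994). Multilevel algorithms for constrained compact fixed point problems. *SIAM J. Sci. Comput.*, 15.

Liao-McPherson, D., Huang, M., and Kolmanovsky, I. (2019). A regularized and smoothed Fischer–Burmeister method for quadratic programming with applications to model predictive control. *IEEE Trans. Automat. Control*, 64. arXiv:1807.03214.

Qi, L. and Sun, J. (1993). A nonsmooth version of Newton's method. *Math. Program.*, 58.

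Ulbrich, M. (2002). Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, 13.

Ulbrich, M. (2011). *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*. SIAM.

Weiser, M. (2005). Interior point methods in function space. *SIAM J. Control Optim.*, 44.

## 7. Appendix

### 7.1 One Newton step

Along $\bar z$, define
$$
M(t)=c_uR^{-1}c_u^\top\succeq0,\qquad K(\omega)=I-\Omega+M\Omega.
$$
Given $d_*>0$, call $\omega\in[0,1]^p$ *admissible* at $t$ if $\omega_i\bar b_i(t)\le d_*$ for all $i$.

For small $d_*$, the inverse $K(\omega)^{-1}$ is bounded uniformly over admissible pairs $(t,\omega)$. By compactness, it suffices to check invertibility when all $\omega_i\bar b_i(t)=0$. If $K^\top a=0$, then $a_i(Ma)_i\le0$ for every $i$. Hence $c_u^\top a=0$ and $Ma=0$. So $a_i=0$ unless $\omega_i=1$, in which case constraint $i$ is active. Assumption 1(iii) gives $a=0$.

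Fix such a $d_*$. In the setting of Theorem 1, decrease it so that
$$
\mathcal D(t)=\{i:d_i(t)<d_*\}
$$
always has at most $\nu$ elements. This is possible by continuity and compactness.

**Lemma 2.** For measurable admissible weights, the system
$$
\begin{gathered}
\dot x-Ax-Bu=r_1,\qquad\dot\lambda+H_{xx}x+H_{xu}u+A^\top\lambda+c_x^\top a=r_2,\\
H_{ux}x+Ru+B^\top\lambda+c_u^\top a=r_3,\qquad(I-\Omega)a+\Omega b=r_4,\\
x(0)=r_5,\qquad\lambda(T)-J_{xx}x(T)=r_6,
\end{gathered} \tag{9}
$$
with $b=-c_xx-c_uu$, has a unique solution. Uniformly in the weights,
$$
\|(x,u,\lambda,a)\|_Z\le C\|r\|_\infty,\qquad\|(x,\lambda)\|_\infty\le C\|r\|_1.
$$
Both norms of $r$ include $|r_5|+|r_6|$.

*Proof.* The third equation gives
$$
b=Ma+O(|x|+|\lambda|+|r_3|). \tag{10}
$$
Since $K^{-1}$ is bounded, we can eliminate $a$ and $u$. This leaves a linear ODE for $(x,\lambda)$ with uniformly bounded coefficients. By variation of constants, it suffices to prove $|\lambda(0)|\le C|r_6|$ when $r_1,\dots,r_5$ vanish.

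In that case $a^\top b\le0$, and
$$
\tfrac d{dt}\lambda^\top x=a^\top b-\big(x^\top H_{xx}x+2x^\top H_{xu}u+u^\top Ru\big).
$$
Integrating and using Assumption 1(iv) gives
$$
-r_6^\top x(T)\ge\alpha\|u\|_2^2\ge|x(T)|^2/C.
$$
Thus $|x(T)|+|\lambda(T)|\le C|r_6|$. Gronwall's inequality, applied backwards, bounds $\lambda(0)$. ∎

Let $\omega_k$ and $\pi_k$ be the vectors of weights and defects at $z_k$. Define, componentwise,
$$
\omega_k^\delta=\frac{\gamma}{\eta+\gamma+\delta_k},\qquad g_k=\frac{\delta_k\Delta a_k-(\eta+\gamma)\pi_k}{\eta+\gamma+\delta_k},
$$
and put $X_k=\|g_k\|_1+e_k^2$. If $\delta_k=0$, then $g_k=-\pi_k$. In general, $|g_k|\le|\Delta a_k|+|\pi_k|\le C|\Delta w_k|$.

**Lemma 3.** If $e_k$ is small, the step is well defined. Uniformly in $\delta_k\ge0$,
$$
e_{k+1}\le C(\|g_k\|_\infty+e_k^2), \tag{11}
$$
$$
\Delta b_{k+1}=M\Delta a_{k+1}+O(X_k),\qquad(I-\Omega_k^\delta)\Delta a_{k+1}+\Omega_k^\delta\Delta b_{k+1}=g_k+O(e_k^2). \tag{12}
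$$
In particular,
$$
|\Delta w_{k+1}(t)|\le C(|g_k(t)|+X_k). \tag{13}
$$

*Proof.* Since $\omega^\delta_{k,i}\bar b_i\le\pi_{k,i}\le Ce_k$, the weights $\omega_k^\delta$ are admissible. Divide (3) by $\eta_i+\gamma_i+\delta_k$. The Newton operator then differs by $O(e_k)$ from the operator in (9), so its inverse is uniformly bounded. Hence $e_{k+1}\le Ce_k$.

By Taylor expansion and Lemma 1(i), $\Delta z_{k+1}$ solves (9) with $r_4=g_k+O(e_k^2)$ and with all other residuals $O(e_k^2)$. Also, $\Delta b_{k+1}$ differs from its linearization at $\bar z$ by $O(e_k^2)$. Lemma 2 and (10) give (11) and (12). The bound on $K^{-1}$ then gives (13). ∎

### 7.2 From a multistep estimate to rates

Define the nondecreasing function
$$
\rho(E)=E^2+E\sigma(E/d_*)+\sum_i\int_0^T\min\{d_i,\ E\sigma(E/d_i)\}\,dt.
$$
By dominated convergence, $\rho(E)=o(E)$. By Lemma 1(ii),
$$
e_k\le E\quad\Rightarrow\quad\|\pi_k\|_1+e_k^2\le\rho(E). \tag{14}
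$$
This is the usual semismoothness estimate with a norm gap (Ulbrich, 2002).

Suppose that $\phi$ is strongly semismooth and Assumption 2 holds. For $0<\theta'<\theta$, we have $\min\{d,E^2/d\}\le E^{1+\theta'}d^{-\theta'}$, and $d_i^{-\theta'}$ is integrable on $\{d_i>0\}$. Hence
$$
\rho(E)=O(E^{1+\theta'})\quad\text{for every }\theta'<\theta. \tag{15}
$$

Next, let
$$
h(\xi)=\xi\min\{1-\kappa^2,\ 2\sigma(2\xi)\},\qquad\psi_0=1,\qquad\psi_{n+1}=h(\psi_n).
$$
Since $h(\xi)/\xi$ is nondecreasing, the iterates of $h$ satisfy $h^n(\xi)\le\psi_n\xi$ on $[0,1]$. Moreover, $\psi_n^{1/n}\to0$. For strongly semismooth $\phi$, we have $\psi_{n+1}\le C\psi_n^2$, so $\psi_n\le\exp(-2^n/C)$ for large $n$. For piecewise linear $\phi$, we have $\psi_n=0$ for large $n$.

**Lemma 4.** Let $P,\nu\ge1$ be integers and let $C_0\ge1$. Suppose that
$$
\max_{k\le l\le k'}e_l\le E\quad\Rightarrow\quad e_{k'+1}\le C_0\big(\psi_ne_k+\rho(E)\big) \tag{16}
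$$
for all small $E$, all multiples $k$ of $P$, all $n\ge0$ and all $k'\ge k+\nu n$. Then conclusions i)–iii) of Theorem 1 hold for the iteration, with this $\nu$.

*Proof.* Let $k$ be a multiple of $P$ with $e_k\le r$, where $r$ is small. Apply (16) with $n=0$ and $E=2C_0r$. Since $\rho(2C_0r)\le r$, induction shows that all later iterates exist and satisfy $e_l\le2C_0r$. Consequently,
$$
e_l\le C_0\big(\psi_nr+\rho(2C_0r)\big)\qquad\text{for all }l>k+\nu n. \tag{17}
$$
If $C_0\psi_n\le\frac14$, the error bound is halved within $\nu n+P$ steps, so $e_l\to0$. Using $\rho(r)=o(r)$ again gives
$$
\limsup_l e_l^{1/l}\le(C_0\psi_n)^{1/(\nu n+P)}.
$$
The right side tends to zero as $n\to\infty$. This proves i).

For ii), fix $0<\theta'<\theta$ and write $r=\exp(-G)$. Choose $n=\log_2G+O(1)$ with $\psi_n\le r$. Apply (15) with an exponent between $\theta'$ and $\theta$. For large $G$, the right side of (17) is then at most $r^{1+\theta'}$.

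Thus $G$ is multiplied by $1+\theta'$ within $\nu\log_2G+O(1)$ steps. Doing this $j$ times takes at most $\frac\nu2j^2\log_2(1+\theta')+O(j)$ steps. Accuracy $\epsilon$ is reached for $j=\Lambda/\log_2(1+\theta')+O(1)$. Letting $\theta'\uparrow\theta$ proves ii).

For iii), use the same argument with a fixed $n$ such that $\psi_n=0$. ∎

### 7.3 Proof of Theorem 1

We verify (16) with $P=1$. Assume that $e_l\le E$ for $k\le l\le k'$, write $\rho=\rho(E)$, and fix $t$. By (11), it suffices to prove
$$
|\pi_{k'}(t)|\le C(\psi_ne_k+\rho)\qquad\text{for }k'\ge k+\nu n. \tag{18}
$$

**Step 1: reduction to at most two constraints.** For $i\notin\mathcal D(t)$, Lemma 1(ii) gives $\pi_{l,i}\le\rho$ and $|\omega_{l,i}-\bar\omega_i|\le\rho/d_*$. By (12), $\Delta a_{l+1,i}=O(\rho)$ if such a constraint is inactive, and $\Delta b_{l+1,i}=O(\rho)$ if it is active.

Eliminate these components from (12), using (14). On $\mathcal D(t)$ we obtain
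$$
\Delta b_{l+1}=\hat M\Delta a_{l+1}+O(\rho),\qquad(I-\Omega_l)a_{l+1}+\Omega_lb_{l+1}=O(\rho).
$$
Here $\hat M$ is a Schur complement in the principal submatrix of $M$ indexed by $\{i:\bar b_i<d_*\}$. The indicator of this set is an admissible weight. So this submatrix, and hence $\hat M$, has eigenvalues in $[1/C,C]$.

Restrict all vectors to $\mathcal D(t)$, and put
$$
q=\hat M\bar a-\bar b,\qquad\hat K(\omega)=I-\Omega+\hat M\Omega,\qquad v(\omega)=\hat K(\omega)^{-1}q.
$$
The determinant of $\hat K$ is a convex combination of principal minors of $\hat M$, so it lies in $[1/C,C]$. We have $\bar v:=v(\bar\omega)=\bar a-\bar b$, and
$$
w_{l+1,i}=v_i(\omega_l)\,(\omega_{l,i},\omega_{l,i}-1)+O(\rho). \tag{19}
$$

**Step 2: a constraint whose sign stays correct.** Suppose that $d_i>0$ and $v_i(\omega_l)/\bar v_i\ge1/C$ for $j\le l<j+n$. We claim that
$$
\pi_{j+n,i}\le\max\{\psi_n\pi_{j,i},\ C\rho\}. \tag{20}
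$$
By symmetry, assume $\bar v_i>0$ and put $\xi_l=1-\omega_{l,i}$. Since $\pi_{l,i}=d_i\xi_l\le d_i$, we may assume that $d_i/\rho$ exceeds a large constant. Then (19) gives
$$
w_{l+1,i}=v'(1-\xi',-\xi'),\qquad v'>0,\qquad|\xi'-\xi_l|\le C_1\rho/d_i.
$$
If $\kappa\xi_l\ge C_1\rho/d_i$, then $0\le\xi'\le(1+\kappa)\xi_l$, and Lemma 1(iii) gives $\xi_{l+1}\le h(\xi_l)$. Otherwise $|\xi'|\le C\rho/d_i$, and the same lemma gives $\xi_{l+1}\le C\rho/d_i$. In both cases,
$$
\xi_{l+1}\le\max\{h(\xi_l),\ C\rho/d_i\}.
$$
Iterating proves (20).

**Step 3: one of the signs is always correct.** If $q=0$, then $\bar v=0$ and the defects vanish. If $\mathcal D(t)$ has one element, then $v(\omega)/\bar v=\hat K(\bar\omega)/\hat K(\omega)\ge1/C$, and (20) gives (18).

Suppose now that it has two elements and $q\ne0$. Cramer's rule gives
$$
v_1(\omega)\det\hat K(\omega)=(1-\omega_2)\,q_1+\omega_2\det\hat M\,(\hat M^{-1}q)_1, \tag{21}
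$$
and the analogous formula for $v_2$. Since $q^\top\hat M^{-1}q\ge|q|^2/C$, we may label the indices so that $q_1(\hat M^{-1}q)_1\ge|q|^2/C$. These two factors have the same sign, and each has magnitude at least $|q|/C$. By (21),
$$
d_1\ge|q|/C,\qquad v_1(\omega)/\bar v_1\ge1/C\quad\text{for all }\omega\in[0,1]^2.
$$
Step 2 therefore yields
$$
\pi_{l,1}\le\rho_1:=C(\psi_ne_k+\rho)\qquad(k+n\le l\le k').
$$

**Step 4: the other sign becomes correct.** The analogue of (21) for $v_2$ is affine in $\omega_1$, with slope $O(|q|)=O(d_1)$. Hence
$$
v_2(\omega_l)\det\hat K(\omega_l)=\bar v_2\det\hat K(\bar\omega)+O(\pi_{l,1}).
$$
Choose a large constant $C_2$. If $d_2\le C_2\rho_1$, then $\pi_{k',2}\le C_2\rho_1$. Otherwise $v_2(\omega_l)/\bar v_2\ge1/C$ for $l\ge k+n$, and Step 2 applies from that index. In both cases, for $k'\ge k+2n$,
$$
\pi_{k',2}\le\psi_n\pi_{k+n,2}+C\rho_1.
$$
Taking $n=0$ first shows that $\pi_{l,2}\le C(e_k+\rho)$ for all $k\le l\le k'$. Substituting this bound for $\pi_{k+n,2}$ proves (18) for every $n$. Lemma 4 completes the proof. ∎

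### 7.4 Proof of Theorem 4

The regularized steps decrease a Lyapunov function at each instant separately.

**Lemma 5.** Fix $t$. For $a\in\mathbb R^p$, let $b=\bar b+M\Delta a$ and $\Phi_i(a)=\phi(a_i,b_i)$. There is a function $V$ with $C$-Lipschitz gradient such that, for small $|\Delta a|$ and uniformly in $t$,
$$
|\Delta a|^2/C\le V(a)\le C|\Delta a|^2,\qquad\nabla V(a)^\top\Phi(a)\ge|\Delta a|^2/C.
$$

*Proof.* Let $m_i=\min(a_i,b_i)$. Integrating along the segment from $\bar w_i$ to $w_i$ gives $m_i=(1-\omega_i')\Delta a_i+\omega_i'\Delta b_i$ for some $\omega_i'\in[0,1]$. We can take $\omega_i'=0$ unless $\bar b_i\le C|\Delta a|$. Thus $\omega'$ is admissible, and $m=K(\omega')^\top\Delta a$ satisfies $|m|\ge|\Delta a|/C$.

For $L\ge2$, define
$$
V(a)=\tfrac12\Delta a^\top M\Delta a+\sum_i\int_0^{a_i}\min(\bar b_i,Ls)\,ds.
$$
Then $V\ge0$ and $V(\bar a)=0$. Its gradient is globally Lipschitz, with
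$$
\partial_iV=\Delta b_i+\min(\bar b_i,La_i)=\min(b_i,\ La_i+\Delta b_i).
$$
We claim that
$$
m_i\,\partial_iV\ge m_i^2-8(\Delta b_i)^2/L.
$$
There are three cases.

- If $L|a_i|\ge2|\Delta b_i|$, then $La_i+\Delta b_i=L'a_i$ for some $L'\ge1$. Hence $m_i\partial_iV\ge m_i^2$.
- If $m_i=b_i<0$, then $\partial_iV\le m_i<0$, with the same conclusion.
- Otherwise, $|m_i|\le|a_i|<2|\Delta b_i|/L$ and $|\partial_iV|\le3|\Delta b_i|$. These bounds imply the claim.

By Lemma 1(i), $\Phi_i\,\partial_iV\ge\tau_-m_i^2-8\tau_+(\Delta b_i)^2/L$. Summing and fixing a large $L$ proves the last inequality of the lemma.

Since $|\Phi|\le C|\Delta a|$, it follows that $|\nabla V|\ge|\Delta a|/C$. A nonnegative function with Lipschitz gradient satisfies $V\ge|\nabla V|^2/C$, which gives the lower bound on $V$. The upper bound follows from $V(\bar a)=0$ and $\nabla V(\bar a)=0$. ∎

Put $P=N^2+1$, let $k$ be a multiple of $P$, and assume that $e_l\le E$ for $k\le l\le k'$. Below, $C$ is independent of $N$, while $C_N$ may depend on it.

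**Step 1: the coupling between instants stays small.** At a plain step, $X_l\le\rho(E)$ by (14). At a regularized step, (13) gives $\|\Delta a_l\|_1\le CX_{l-1}$, so $X_l\le CX_{l-1}+\rho(E)$. Each period begins with a plain step. Hence
$$
X_l\le\rho':=C_N\rho(E)\qquad(k\le l\le k').
$$

**Step 2: the regularized steps contract.** Fix $t$. At a regularized step, (3) and the first relation in (12) give
$$
\big(NI+\operatorname{diag}(\eta)+\operatorname{diag}(\gamma)M\big)(a_{l+1}-a_l)=-\Phi(a_l)+O(\rho').
$$
For large $N$, it follows that
$$
a_{l+1}=a_l-\frac{\Phi(a_l)}N+O\Big(\frac{|\Delta a_l|}{N^2}+\frac{\rho'}N\Big).
$$
By Lemma 5 and Young's inequality,
$$
V(a_{l+1})\le\Big(1-\frac1{CN}\Big)V(a_l)+\frac{C\rho'^2}N.
$$
Write $s_l=|\Delta w_l(t)|$. Summing the geometric series, and using (13) for the plain step at $k$, gives
$$
s_{k+1+j}\le C\big(\exp(-j/(CN))\,|\pi_k(t)|+\rho'\big),\qquad0\le j\le N^2. \tag{22}
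$$
By Lemma 1(ii), one full period therefore yields
$$
s_{k+P}\le\max\{\Psi(s_k),\ C\rho'\},\qquad\Psi(s)=\chi\max_i\min\{d_i,\ s\sigma(s/d_i)\}, \tag{23}
$$
where $\chi=C\exp(-N/C)$. The same estimates hold in the later periods, up to index $k'$.

Choose $N_0$ large enough for the estimates above, and so that $\chi\le\frac12$ and $\chi\sup\sigma\le1-\kappa^2$ for $N\ge N_0$. Then $\Psi$ is nondecreasing and $\Psi(s)\le s$.

**Step 3: slow progress occurs at no more than $p$ scales.** Given $s>0$, let $d$ be the largest $d_i$ below $s$, or zero if there is none. For $s'\le s$, separating the indices with $d_i<s$ from the others gives
$$
\Psi(s')\le\max\{d/2,\ s\,h(s'/s)\}.
$$
By induction, $\Psi^n(s)\le\max\{d/2,\psi_ns\}$.

Thus $n$ applications of $\Psi$ either gain the factor $\psi_n$, or reduce the number of $d_i$ below the current value. The second alternative can occur at most $p$ times. Therefore
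$$
\Psi^{(p+1)n}(s)\le\psi_ns.
$$
Combining this with (22) and (23) gives $s_{k'}\le C(\psi_ne_k+\rho')$ whenever $k'\ge k+(p+1)Pn$. The bound is uniform in $t$. Since $|g_{k'}|\le Cs_{k'}$, inequality (11) yields (16) with $\nu=(p+1)P$. Lemma 4 completes the proof. ∎
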